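# AN INDEX THEOREM WITH TWO HORIZONS FOR THE BERNOULLI BANDIT

Claude

*Autonomous unpublished manuscript*

Independent arms with arbitrary prior distributions are pulled $n\ge2$ times in all, so as to maximize the expected number of successes. Let $\Lambda_m$ be the break-even value of an arm in the one-armed bandit with $m$ pulls. The arm with the largest $\Lambda_n$ need not be optimal. It is shown that an arm is optimal whenever its $\Lambda_{n-1}$ is at least the $\Lambda_{n(n-1)}$ of every other arm. For Bernoulli arms the horizon $n(n-1)$ is asymptotically the least possible. For arms with observations in $[0,1]$ it is exactly the least possible, and no finite horizon suffices if $n-1$ is raised to $n$. For two beta arms, the same method gives the asymptotic number of successes that makes up for a fixed excess of failures. With uniform priors, an arm that has failed once needs about $(9n/2)^{1/4}$ successes to be preferred to an untried arm.

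## 1. Introduction and statement of the problem.

The notation is that of Berry (1972). Two Bernoulli arms $\mathscr R$ and $\mathscr L$ have independent success probabilities $\rho$ and $\lambda$, with distributions $R$ and $L$. There are $n$ pulls, and the *worth* of a procedure is its expected number of successes. For $I=(R,L)$, let $W_n^{\mathscr R}(I)$ and $W_n^{\mathscr L}(I)$ be the greatest worths attainable when the first pull is on $\mathscr R$ and on $\mathscr L$. Then $\mathscr R$ is optimal when

$$\Delta_n(I)=W_n^{\mathscr R}(I)-W_n^{\mathscr L}(I)$$

is nonnegative. The distribution of $\lambda$ after a success is written $\sigma L$.

The case of known $\lambda$ was solved by Bradt, Johnson and Karlin (1956). With $m$ pulls, $\mathscr R$ is optimal exactly when $\lambda$ does not exceed the *break-even value*

$$\Lambda_m(R)=\max_{1\le\tau\le m}\frac{E(\rho\tau)}{E(\tau)},\tag{1.1}$$

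where $\tau$ ranges over stopping times for the observations on $\mathscr R$. This number, also called the finite-horizon Gittins index, equals $E(\rho)$ for $m=1$ and is nondecreasing in $m$.

Section 6 of Berry (1972) contains two criteria for the two-armed problem in which each side involves only one arm. His Theorem 6.3 says that $\mathscr R$ is optimal if $E(\rho)\ge E(\lambda\mid\sigma^{n-1}L)$. A conjecture of Chernoff (1968), recorded there, asks whether $E(\rho)\ge\Lambda_n(L)$ is enough. Both value $\mathscr R$ at $\Lambda_1(R)$, and so give it no credit for what may be learned about it. How much credit can it be given, and what must be conceded to $\mathscr L$ in return? Precisely, for which pairs of horizons $m$ and $M$ is it true that

$$\Lambda_m(R)\ge\Lambda_M(L)\quad\text{implies}\quad\Delta_n(R,L)\ge0,\qquad\text{for all }R\text{ and }L\,?\tag{1.2}$$

Theorem 4.1 shows that (1.2) holds for $m=n-1$ and $M=n(n-1)$. It holds for any number of independent arms, and for observations in $[0,1]$ as well as Bernoulli observations. In the larger class neither horizon can be improved by even one pull (Theorem 5.1). For Bernoulli arms and $m=n-1$ the least $M$ is asymptotic to $n^2$, while for $m=n$ no $M$ of order $n^2$ suffices (Theorem 5.2).

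The inequality behind Theorem 4.1 is applied to beta distributions in Section 6. Let $R$ and $L$ have parameters $(r,r')$ and $(l,l')$, with $r$, $r'$ and $l'>r'$ fixed. Berry's Theorems 8.1 and 8.2 place the value of $l$ at which $\Delta_n$ changes sign between about $r$ and about $n(l'-r')/r'$. Theorem 6.1 shows that it is asymptotic to an explicit multiple of $n^{(l'-r')/(l'(r'+1))}$.

For geometric discounting, Gittins and Jones (1974) and Gittins (1979) proved that the arm with the largest break-even value is optimal. This fails for a finite horizon; see Berry and Fristedt (1985, Chapter 6). Niño-Mora (2011) and Kaufmann (2018) study (1.1) as the basis of an approximate rule. Goel, Khanna and Null (2009) and Guha and Munagala (2013) give procedures whose worth is within a constant factor of the best. Such guarantees do not identify an optimal pull. Yu (2011) proves monotonicity properties of worths and break-even values, and Jacko (2019) surveys the Bernoulli problem.

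The closest earlier result known to me, besides Berry's Theorem 6.3, is Theorem 13 of Lattimore (2016). It gives a necessary condition for an arm to be optimal when there are two normal arms with normal priors. Sections 3 and 4 below place no condition on the priors or on the number of arms.

The device of moving an optimally stopped run of one arm to the front of a procedure is that of Gittins and Jones. With a finite horizon it pushes pulls on the other arms off the end, and these may be valuable. The additional step taken here is to let the player, after that run, give up the other arms altogether. When the lost pulls are valuable, this second choice is good.

## 2. The break-even values.

A *general arm* is a sequence of observations in $[0,1]$ that are independent and identically distributed given a random parameter. For such an arm, $R$ denotes the distribution of the parameter and $\rho$ the conditional mean of an observation. The worth of a procedure is the expected sum of its observations, and $\Lambda_m(R)$ is again defined by (1.1). Arms are general unless called Bernoulli. Procedures are taken to be nonrandomized, and all maxima over procedures or stopping times are attained, by backward induction. Write $x^+=\max\{x,0\}$.

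For real $g$ let

$$V_m(g;R)=\max_{1\le\tau\le m}E[(\rho-g)\tau].\tag{2.1}$$

This function of $g$ is convex, has slopes in $[-m,-1]$, and vanishes at $\Lambda_m(R)$. Hence

$$V_m(g;R)\ge\Lambda_m(R)-g\qquad\text{for }g\le\Lambda_m(R).\tag{2.2}$$

Let $\mathcal F_j$ be the $\sigma$-field of the first $j$ observations on $\mathscr R$. A stopping time is either identically $0$ or at least $1$.

**LEMMA 2.1.** *Let $g\le\Lambda_m(R)$, let $s$ attain the maximum in (2.1), and put $X=E(\rho-g\mid\mathcal F_s)$. Then $E(sX)=V_m(g;R)$, and $X\le0$ on $\{s<m\}$. For every stopping time $N$ with $0\le N\le m$,*

$$E[(\rho-g)(s-N)^+]\ge0,\qquad E[(\rho-g)(N-s)^+\mid\mathcal F_s]\le0.\tag{2.3}$$

*The same is true if $N$ also depends on data independent of the arm.*

PROOF. The first assertion follows by conditioning on $\mathcal F_s$. The first expectation in (2.3) equals $V_m(g;R)-E[(\rho-g)(s\wedge N)]$. This is nonnegative because $V_m(g;R)\ge0$ and $s\wedge N$ either vanishes or competes in (2.1).

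For $B\in\mathcal F_s$, the stopping time $s+(N-s)^+1_B$ also competes in (2.1). This gives the second inequality, and the choice $N=m$ gives $(m-s)X\le0$. For the last assertion, condition on the independent data. □

**LEMMA 2.2.** *Let $M\ge n$ and $\Lambda_M(L)\le g$. Let $\tau\le n$ be a stopping time for $\mathscr L$, and let $Y$ be the posterior mean of $\lambda-g$ at time $\tau$. Then*

$$E[(g-\lambda)\tau]\ge(M-n)E(Y^+).$$

PROOF. The stopping time $\tau'=\tau+(M-n)1_{\{Y>0\}}$ is at most $M$. Therefore $0\ge E[(\lambda-g)\tau']=E[(\lambda-g)\tau]+(M-n)E(Y^+)$. □

Sections 5 and 6 use three known facts about two independent Bernoulli arms.

(A) An optimal procedure that starts with an arm whose distribution is not a point mass stays on that arm until it fails or the pulls run out (Berry (1972), Theorem 6.2).

(B) If $\lambda=g$ is known, some optimal procedure never pulls $\mathscr R$ after pulling $\mathscr L$ (Bradt, Johnson and Karlin (1956)).

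(C) If $L$ is a beta distribution with parameters $(l,l')$, then $\Delta_n$ is nonincreasing in $l$ (Berry (1972), Theorem 5.1).

For a Bernoulli arm $\mathscr R$, let $T$ be the index of its first failure. If $0\le g\le\Lambda_m(R)$, then by (B) it is optimal in the one-armed problem to pull $\mathscr R$ exactly $s$ times and then switch. So (A) gives

$$s\ge T\wedge m\qquad\text{if }R\text{ is not a point mass.}\tag{2.4}$$

## 3. The interchange inequality.

In this section and the next, the arms are $\mathscr R,\mathscr L_1,\dots,\mathscr L_k$. They are independent, $n\ge2$, and

$$\Delta_n=W_n^{\mathscr R}-\max_iW_n^{\mathscr L_i}.$$

All procedures are run on the same sequences of observations, the $t$th pull of an arm revealing the $t$th term of its sequence.

Let $\mathcal G_{i,t}$ be generated by the first $t$ observations on $\mathscr L_i$ together with the whole sequences of all the other arms. Whether a procedure pulls $\mathscr L_i$ more than $t$ times is determined by $\mathcal G_{i,t}$. Thus its number $N_i$ of pulls on $\mathscr L_i$ is a stopping time for these $\sigma$-fields. The corresponding statement holds for its number $N$ of pulls on $\mathscr R$. It follows that the worth $W(\pi)$ of a procedure $\pi$ satisfies

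$$W(\pi)-ng=E\Big[(\rho-g)N+\sum_i(\lambda_i-g)N_i\Big].\tag{3.1}$$

Now put $m=n-1$, fix $g\le\Lambda_m(R)$, and take $s$ and $X$ as in Lemma 2.1. Let $\pi$ be best among the procedures that do not start with $\mathscr R$, and let $N$ and $N_i$ refer to $\pi$. Define $Y_i=E(\lambda_i-g\mid\mathcal G_{i,N_i})$ and

$$c=\sum_iE[(g-\lambda_i)N_i\mid\mathcal F_s],\qquad y=\sum_iE(Y_i^+\mid\mathcal F_s).\tag{3.2}$$

Measured from the level $g$, the quantity $c$ is what $\pi$ loses on the other arms. The quantity $y$ bounds what one more pull on each of them could gain.

**THEOREM 3.1.** *With this notation,*

$$\Delta_n\ge E\max\{-sy,\ (n-s)X+c\}.\tag{3.3}$$

PROOF. Let

$$Q=E[(\rho-g)(N\vee s)\mid\mathcal F_s]-c.$$

Since $\pi$ does not start with $\mathscr R$, $N\le m$. So Lemma 2.1 applies, with the other arms as the independent data. Together with (3.1), the two inequalities in (2.3) give

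$$E(Q)\ge W(\pi)-ng,\qquad Q\le sX-c.\tag{3.4}$$

Consider two procedures, each of which begins with $s$ pulls on $\mathscr R$.

The first then imitates $\pi$ from its beginning. When $\pi$ calls for one of the first $s$ observations on $\mathscr R$, that observation is read from the record and no pull is made. The imitation ends when $n$ pulls have been made in all. If $N\ge s$, this procedure makes exactly the pulls that $\pi$ makes. If $N<s$, it makes no further pull on $\mathscr R$ and omits the last $s-N$ pulls that $\pi$ makes on the other arms.

The first procedure therefore pulls $\mathscr R$ exactly $N\vee s$ times, and its number $N_i'$ of pulls on $\mathscr L_i$ satisfies $0\le N_i-N_i'\le s$. Both $N_i'$ and $N_i$ are stopping times for $(\mathcal G_{i,t})$, so their difference is $\mathcal G_{i,N_i}$-measurable. Since $\mathcal F_s\subset\mathcal G_{i,0}$,

$$E[(\lambda_i-g)(N_i-N_i')\mid\mathcal F_s]=E[Y_i(N_i-N_i')\mid\mathcal F_s]\le sE(Y_i^+\mid\mathcal F_s).$$

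For this procedure, then, the bracket in (3.1) has conditional expectation at least $Q-sy$ given $\mathcal F_s$.

The second procedure pulls $\mathscr R$ to the end. For it the conditional expectation is $nX$, which by (3.4) is at least $Q+(n-s)X+c$.

The choice between the two can be made after the first $s$ pulls, according to which bound is larger. The resulting procedure starts with $\mathscr R$, so

$$W_n^{\mathscr R}-ng\ge E(Q)+E\max\{-sy,\ (n-s)X+c\}.$$

The first inequality in (3.4) completes the proof. □

## 4. Results that hold for all distributions.

**THEOREM 4.1.** *For independent general arms and $n\ge2$, let $g=\max_i\Lambda_{n(n-1)}(L_i)$. If $\Lambda_{n-1}(R)\ge g$, then*

$$\Delta_n\ge\frac{\Lambda_{n-1}(R)-g}{n-1}.$$

*Thus $\mathscr R$ is optimal, and it is the only optimal arm if $\Lambda_{n-1}(R)>g$.*

REMARK. No decision depends on the $n$th observation of an arm. The proofs are therefore unchanged if $\mathcal G_{i,t}$ is replaced by $\mathcal G_{i,t\wedge(n-1)}$. Consequently the maximum defining $\Lambda_{n(n-1)}(L_i)$ may be restricted to stopping times that are determined by the first $n-1$ observations. For a Bernoulli arm this restricted value depends only on the first $n$ moments of $L_i$, and it is at most $E(\lambda_i\mid\sigma^{n-1}L_i)$. Since $\Lambda_{n-1}(R)\ge E(\rho)$, the theorem in this form contains the optimality criterion of Berry's Theorem 6.3.

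PROOF OF THEOREM 4.1. With $m=n-1$ we have $n(n-1)-n=m^2-1$. Apply Lemma 2.2 to each $N_i$, conditionally on $\mathcal G_{i,0}$, and then take expectations given $\mathcal F_s$. This gives $c\ge(m^2-1)y\ge0$. We claim that

$$\max\{-sy,\ (n-s)X+c\}\ge sX/m.\tag{4.1}$$

If $X>0$, then $s=m$ and the second entry is at least $X=sX/m$. If $X\le0$ and $y\le-X/m$, the first entry is at least $sX/m$. If $X\le0$ and $y>-X/m$, the second entry is at least

$$mX-(m^2-1)X/m=X/m\ge sX/m.$$

This proves (4.1). Theorem 3.1 and Lemma 2.1 now give $\Delta_n\ge V_m(g;R)/m$, and (2.2) finishes the proof. □

The next criterion does not require solving a stopping problem for the competing arms.

**THEOREM 4.2.** *For independent general arms and $n\ge2$, $\Delta_n>0$ if, for some real $g$,*

$$\Lambda_{n-1}(R)>g+n(1+\log n)\sum_iE(\lambda_i-g)^+.\tag{4.2}$$

REMARK. For $k=1$, the least value of the right side is the mean of the upper tail of $L$ of probability $1/(n(1+\log n))$.

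PROOF OF THEOREM 4.2. Put $m=n-1$, $G=\Lambda_m(R)$, $z=\sum_iE(\lambda_i-g)^+$, and $a=(G-g)/(1+\log n)$. Then $a>nz$. For $h\in[g,G]$ write $V(h)=V_m(h;R)$, and let $s_h$ attain this maximum.

Apply Theorem 3.1 at the level $h$. By Jensen's inequality and independence, $y\le z$ and $c\ge-nz$. Use the second entry of (3.3) on $\{X>0\}$, where $s_h=m$, and the first entry elsewhere. This gives

$$\Delta_n\ge E(X^+)-\frac nm\,zE(s_h)\ge\frac{V(h)-nzE(s_h)}m.$$

It is enough, then, to find $h$ with $V(h)>aE(s_h)$.

Suppose there is none. The convex function $V$ has derivative $-E(s_h)$ wherever it is differentiable. Hence $-(\log V)'\ge1/a$ almost everywhere on $[g,G-a]$, an interval of length $a\log n$. By (2.2), $V(g)\ge nV(G-a)\ge na$. But the supposition also gives $V(g)\le aE(s_g)\le ma$, a contradiction. □

## 5. The least horizons.

From now on there are two arms. Let $M(m,n)$ be the least $M$ for which (1.2) holds for general arms, or $\infty$ if there is none. Let $M_B(m,n)$ be the corresponding number for Bernoulli arms. Since $\Lambda_M$ is nondecreasing in $M$, (1.2) also holds for every larger $M$.

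The examples below share one mechanism. Each arm has a small chance of being perfect. Trying $\mathscr L$ has a cost, which holds $\Lambda_M(L)$ down. But $\mathscr R$ will almost certainly disappoint, and that cost will then be paid anyway. The cost therefore has almost no bearing on which arm to try first.

**THEOREM 5.1.** *For $n\ge2$,*

$$M(n-1,n)=n(n-1),\qquad M(n,n)=\infty.$$

*Moreover, $M(m,n)\ge(m+1)(n-1)$ for $1\le m\le n-1$.*

PROOF. By Theorem 4.1 only the lower bounds need proof. Given $m\le n$ and $M$, put $u=1/m$. Choose $v>0$ with

$$(M-n+1)v\le n-1,\tag{5.1}$$

and put $d=Mv$. Use arms on which every observation equals the mean, so that one pull reveals it. For small $\varepsilon>0$, let $\rho=1$ with probability $2u\varepsilon$, and $\rho=\frac12-\varepsilon$ otherwise. Let $\lambda=1$ with probability $2v\varepsilon$, $\lambda=0$ with probability $2d\varepsilon$, and $\lambda=\frac12$ otherwise. Then

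$$V_m(\tfrac12;R)>\varepsilon(mu-1)=0,\qquad V_M(\tfrac12;L)=\varepsilon(Mv-d)=0,$$

so $\Lambda_m(R)>\Lambda_M(L)$.

Measure worths from $n/2$, in units of $\varepsilon$, and ignore terms that vanish as $\varepsilon\to0$. Suppose $\mathscr R$ is pulled first and shows $\frac12-\varepsilon$. The remaining pulls yield $-(n-1)$ if $\mathscr L$ is never tried, and at most $(n-1)v-d$ if it is tried. By (5.1) the second number is at least the first. So starting with $\mathscr R$ yields at most

$$nu-1+(n-1)v-d.\tag{5.2}$$

Suppose instead that $\mathscr L$ is pulled first. Keep it if it shows $1$ and leave it if it shows $0$. If it shows $\frac12$, either keep it, or try $\mathscr R$ once and then keep the better arm. The better of these two plans yields

$$nv-d+\max\{0,(n-1)u-1\}.\tag{5.3}$$

For $m=n$, (5.3) exceeds (5.2) by $v>0$, whatever $M$ is. For $m\le n-1$ the excess is $v-1/m$. If $M<(m+1)(n-1)$, then $M-n+1<m(n-1)$, so (5.1) allows $v>1/m$. In each of these cases $\Delta_n<0$ for small $\varepsilon$. □

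One Bernoulli observation cannot reveal as much, but the mechanism survives when the success probabilities are near one.

**THEOREM 5.2.** *As $n\to\infty$,*

$$M_B(n-1,n)/n^2\to1,\qquad M_B(n,n)/n^2\to\infty.$$

PROOF. Again only lower bounds are needed. Fix $g\in(\frac12,1)$ and put $q=1-g$. Fix $\kappa\in(q,g)$ and $b>0$. For $m=n-1$ or $m=n$, put

$$u=\frac1{qm},\qquad v=\frac bn,\qquad d=\kappa n.$$

For given $n$ and small $\varepsilon>0$, let $\rho=1$ with probability $u\varepsilon/q$, and $\rho=g-\varepsilon$ otherwise. Let $\lambda=1$ with probability $v\varepsilon/q$, $\lambda=0$ with probability $d\varepsilon/g$, and $\lambda=g$ otherwise.

The stopping time $T\wedge m$ shows that $V_m(g;R)>\varepsilon(mu-1/q)=0$. Also $V_M(g;L)\le\varepsilon(Mv-d)$. Hence

$$\Lambda_m(R)>\Lambda_M(L)\qquad\text{for }M\le\kappa n^2/b.\tag{5.4}$$

Let $E_{x,x'}$ denote expectation when $\rho=x$ and $\lambda=x'$. By (3.1), with $n$ fixed, each procedure $\pi$ has worth $ng+\varepsilon J(\pi)+O(\varepsilon^2)$, where

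$$J(\pi)=uE_{1,g}(N)-E_{g,g}(N)+vE_{g,1}(N_1)-dE_{g,0}(N_1).\tag{5.5}$$

Let $\pi_0$ pull $\mathscr L$ once, and thereafter pull only $\mathscr L$ if that pull succeeded and only $\mathscr R$ if it failed. Then

$$J(\pi_0)=nv-d-q(n-1)(1-u).\tag{5.6}$$

Next let $\pi$ be any procedure that begins with $t=T\wedge n$ pulls on $\mathscr R$. The first term of (5.5) is then $un$. In the other three terms the observations on $\mathscr R$ have the same law, so we condition on them. Let $j=n-t$, and let $f$ be the number of pulls that $\pi$ makes on $\mathscr L$ when $\mathscr L$ always fails. The contribution of the last $j$ pulls to these three terms is bounded as follows.

- If $f=0$, then $\mathscr L$ is never pulled, and the contribution is $-j$.
- If $f=1$, then a failure on the first pull of $\mathscr L$ ends its use. When $\lambda=g$ this has probability $q$, so the contribution is at most $H(j)=jv-d-q(j-1)$.
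- If $f\ge2$, the contribution is at most $jv-2d$. This is at most $H(j)$ because $d\ge qn$.

Since $-j-H(j)\le\kappa n-gj$, the contribution is always at most $H(j)+(\kappa n-gj)^+$.

When $\rho=g$, the variable $T$ is geometric with mean $1/q$. Since $\kappa<g$, both $E(\kappa n-gj)^+$ and $1/q-E(t)$ are exponentially small in $n$. Therefore, uniformly in such $\pi$,

$$J(\pi)\le un-1/q+H(n-1/q)+o(1/n).$$

Subtracting this from (5.6) gives

$$J(\pi_0)-J(\pi)\ge\frac1q\left(\frac bn-\frac{g(n-m)+q}{m}\right)-o(1/n).\tag{5.7}$$

Take $b>1$ if $m=n-1$, and $b>q$ if $m=n$. Then (5.7) is positive for all large $n$. For such an $n$ there are only finitely many procedures. So for small $\varepsilon$, $\pi_0$ is strictly better than every procedure that begins with $T\wedge n$ pulls on $\mathscr R$. By (A), $\Delta_n<0$.

In view of (5.4), $M_B(m,n)>\kappa n^2/b$ for all large $n$. Letting $\kappa$ and $b$ approach their limits,

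$$\liminf M_B(n-1,n)/n^2\ge g,\qquad\liminf M_B(n,n)/n^2\ge g/q.$$

Finally let $g\uparrow1$. □

The exact values of $M_B(n-1,n)$ and $M_B(n,n)$ are not determined here.

## 6. An application to beta distributions.

Let both arms be Bernoulli. Let $R$ have density proportional to $\rho^{r-1}(1-\rho)^{r'-1}$, and let $L$ have density proportional to $\lambda^{l-1}(1-\lambda)^{l'-1}$.

**THEOREM 6.1.** *Fix $r>0$ and $l'>r'>0$, and put*

$$K=\frac{\Gamma(r+r')}{\Gamma(r)\Gamma(r'+2)},\qquad l_n^*=\left[\frac{\Gamma(l'+2)}{n}\,(Kn)^{(l'+1)/(r'+1)}\right]^{1/l'}.$$

*For each $\delta\in(0,1)$ and all sufficiently large $n$, $\Delta_n>0$ whenever $l\le(1-\delta)l_n^*$, and $\Delta_n<0$ whenever $l\ge(1+\delta)l_n^*$.*

REMARKS. Suppose both priors were uniform, $\mathscr R$ is untried, and $\mathscr L$ has failed once. Then $r=r'=1$, $l'=2$, and $l_n^*=(9n/2)^{1/4}$.

Berry's Conjecture A proposes that, for large $n$, the arm with fewer effective failures is optimal whatever the numbers of successes. Kelly (1981) proved an analogue for discount factors near one. For beta arms the conjecture concerns fixed $l$. The theorem gives the rate at which $l$ may grow with $n$ before the conclusion reverses.

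The proof rests on the next lemma. It says that in this range the arms are ranked by the root $g$ of $nE(\rho-g)^+=1$. This root is the reservation value of Weitzman (1979), with one failure as the cost of inspecting an arm.

**LEMMA 6.1.** *Let $r',l'>0$ be fixed. Let $r$, $l$ and $\varepsilon$ be positive and depend on $n$, with*

$$\varepsilon\to0,\qquad n\varepsilon\to\infty,\qquad r\varepsilon\to0,\qquad l\varepsilon\to0.$$

*Put $g=1-\varepsilon$. If $nE(\rho-g)^+\to a$ and $nE(\lambda-g)^+\to b$, where $0<b<1<a<\infty$, then $\Delta_n>0$ for all large $n$.*

PROOF. Put $m=n-1$ and $Z=1-\rho$. For fixed $x>0$, the factor $(1-z)^{r-1}$ in the density of $Z$ tends to $1$ uniformly on $[0,x\varepsilon]$. Integration gives

$$E(\rho-g)^+\sim\frac{\Gamma(r+r')\,\varepsilon^{r'+1}}{\Gamma(r)\Gamma(r'+2)},\tag{6.1}$$

and then, by the hypothesis on $a$,

$$n\varepsilon P(Z\le x\varepsilon)\to a(r'+1)x^{r'}.\tag{6.2}$$

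Since $n\varepsilon\to\infty$, it follows that $Z/\varepsilon\to\infty$ in probability. By bounded convergence,

$$E[(g-\rho)^+(T\wedge m)]=E[(1-\varepsilon/Z)^+(1-\rho^m)]\to1.\tag{6.3}$$

The corresponding statements hold for $\mathscr L$. The rest of the proof is in three steps.

*Step 1.* We show that

$$\liminf V_m(g;R)\ge a-1.\tag{6.4}$$

Fix $\eta\in(0,1)$, and put $t_1=\lfloor\eta/\varepsilon\rfloor$ and $t_2=\lceil(n/\varepsilon)^{1/2}\rceil$. Then $t_2\varepsilon\to\infty$ and $t_1+t_2=o(n)$. Use the following stopping time. Stop at $T$ if $T\le t_1$. On the event $B=\{T>t_1\}$, make $t_2$ further pulls and let $\hat\rho$ be their proportion of successes. Stop then if $\hat\rho\le g$, and otherwise continue to $m$.

The first $T\wedge t_1$ pulls contribute at least $-E(ZT)=-1$ to (2.1).

Given $B$, the distribution of $\rho$ is beta with parameters $(r+t_1,r')$. So $E(Z\mid B)\le r'/t_1=O(\varepsilon)$. Markov's inequality and (6.2) give

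$$P(B)\le2P(Z\le2r'/t_1)=O(1/(n\varepsilon)).$$

The next $t_2$ pulls therefore contribute at least $-t_2E(Z\mid B)P(B)=-o(1)$.

For the remaining pulls, note that

$$(\rho-g)1_{\{\hat\rho>g\}}\ge(\rho-g)^+-|\hat\rho-\rho|,\qquad E(|\hat\rho-\rho|\mid B)\le\big(E(Z\mid B)/t_2\big)^{1/2}=o(\varepsilon).$$

When $\rho>g$, the conditional probability of $B$ is at least $g^{t_1}\ge1-\eta$. So the remaining pulls contribute at least

$$(m-t_1-t_2)(1-\eta)E(\rho-g)^+-o(n\varepsilon)P(B)=(1-\eta)a-o(1).$$

Letting $\eta\downarrow0$ proves (6.4).

*Step 2.* For large $n$ we now have $g<\Lambda_m(R)$. Take $s$ and $X$ as in Lemma 2.1. We show that

$$\liminf n\varepsilon P(s=m)\ge a-1,\qquad\varepsilon E(s;\,s<m)\to0.\tag{6.5}$$

Since $X\le\varepsilon$ always and $X\le0$ on $\{s<m\}$,

$$V_m(g;R)\le mE(X;\,s=m)\le m\varepsilon P(s=m).\tag{6.6}$$

With (6.4), this gives the first assertion.

For the second, let

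$$\alpha_n=E[(m-s)(\rho-g)^+],\qquad\beta_n=E[(s-T\wedge m)(g-\rho)^+].$$

Both are nonnegative, the latter by (2.4). Their sum is

$$mE(\rho-g)^+-E[(g-\rho)^+(T\wedge m)]-V_m(g;R).$$

By (6.3) and (6.4), both tend to $0$.

Let $D=\{m/2<s<m\}$. This event is in $\mathcal F_s$ and $X\le0$ on it, so $E[(\rho-g)^+;D]\le E[(g-\rho)^+;D]$. On $D\cap\{T\le m/4\}$ we have $m\le4(s-T)$. Hence

$$mE[(\rho-g)^+;D]\le4\beta_n+mE[(g-\rho)^+;\,T>m/4]\le4\beta_n+\sup_{z\ge\varepsilon}mz\,e^{-z\lfloor m/4\rfloor}.$$

The right side tends to $0$, because $m\varepsilon\to\infty$. Also $E[s(\rho-g)^+;\,s\le m/2]\le\alpha_n$. Therefore

$$\gamma_n=E[s(\rho-g)^+;\,s<m]\to0.$$

Now fix $\eta\in(0,1)$, and split according as $\rho-g$ is above $\eta\varepsilon$, below $-\eta\varepsilon$, or between the two:

$$\varepsilon E(s;\,s<m)\le\frac{\gamma_n}\eta+\Big[\frac{\beta_n}\eta+E(\varepsilon/Z;\,Z>\varepsilon)\Big]+n\varepsilon P(|Z-\varepsilon|\le\eta\varepsilon).$$

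The first term and the bracket tend to $0$. By (6.2), the last term tends to $a(r'+1)[(1+\eta)^{r'}-(1-\eta)^{r'}]$. Letting $\eta\downarrow0$ proves (6.5).

*Step 3.* Suppose that $\Delta_n\le0$ for infinitely many $n$, and consider only those $n$. The procedure $\pi$ of Theorem 3.1 is then optimal. By (A), $N_1\ge T'\wedge m$, where $T'$ is the index of the first failure on $\mathscr L$. By independence, and by (6.3) for $\mathscr L$,

$$c\ge E[(g-\lambda)^+(T'\wedge m)]-nE(\lambda-g)^+=1-b+o(1),$$

where the $o(1)$ is nonrandom. Also $y\le E(\lambda-g)^+\le1/n$ for large $n$.

In (3.3) use the second entry on $\{s=m\}$ and the first entry elsewhere:

$$\Delta_n\ge E(X;\,s=m)+(1-b+o(1))P(s=m)-\frac1nE(s;\,s<m).$$

The first term is nonnegative by (6.6). By (6.5), $\liminf n\varepsilon\Delta_n\ge(1-b)(a-1)>0$ along these $n$, a contradiction. □

PROOF OF THEOREM 6.1. For fixed positive $x$ and $\theta$, put

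$$\varepsilon=x(Kn)^{-1/(r'+1)},\qquad l=\theta l_n^*,\qquad g=1-\varepsilon.$$

Then $\varepsilon\to0$, $n\varepsilon\to\infty$ and $l\to\infty$. Also $l\varepsilon\to0$, because $(l\varepsilon)^{l'}$ is a constant multiple of $1/(n\varepsilon)$. Formula (6.1) needs only these conditions, so it applies to both arms. Since $\Gamma(l+l')/\Gamma(l)\sim l^{l'}$,

$$nE(\rho-g)^+\to x^{r'+1},\qquad nE(\lambda-g)^+\to\theta^{l'}x^{l'+1}.$$

For $\theta=1-\delta$, choose $x>1$ so close to $1$ that the second limit is less than $1$. Lemma 6.1 gives $\Delta_n>0$ for large $n$.

For $\theta=1+\delta$, choose $x<1$ so close to $1$ that the second limit exceeds $1$. Lemma 6.1, with the arms interchanged, gives $\Delta_n<0$ for large $n$.

By (C), these conclusions extend to all smaller $l$ and all larger $l$, respectively. □
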